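# Information rents and second-best efficiency with log-concave multi-dimensional types

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bayesian mechanism design with independent types of any finite dimension and utility linear in type and money. If an agent's type has a log-concave density, then in every profit-maximizing mechanism her expected information rent is at most her marginal contribution to the designer's profit. A version with welfare weights implies that the second-best gains from trade are at least $2/e$ of the first best in every market with bilateral trades, downward-closed feasibility, submodular valuations, and log-concave types. Both bounds are sharp.

&nbsp;

How much of the surplus must be left to those who hold private information? With one-dimensional types, the rent is an integral of the inverse hazard rate (Myerson 1981), and log-concavity yields sharp bounds on the division of surplus (Anderson and Renault 2003). With multi-dimensional types there is no such formula, and optimal mechanisms have no common form (Manelli and Vincent 2007). Strong duality guarantees that an optimal mechanism has a certificate, both with one buyer (Daskalakis, Deckelbaum, and Tzamos 2017; Kleiner and Manelli 2019) and with several (Kolesnikov, Sandomirskiy, Tsyvinski, and Zimin 2022). The mechanism and its certificate must still be found. Kleiner and Manelli, henceforth KM, point to the need for methods that handle whole classes of priors.

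We provide a method that bounds rents in optimal mechanisms without finding those mechanisms. Types are independent across agents and utility is linear in type and money. The number of agents, the dimension of their types, the feasibility constraints, and the costs are unrestricted.

Theorem 1 shows that, in every profit-maximizing mechanism, an agent with a log-concave prior expects a rent no larger than the profit the designer would lose without her. The Vickrey mechanism gives each agent exactly her marginal contribution to surplus; the optimal mechanism gives her at most her marginal contribution to profit. In particular, a multi-product monopolist facing a log-concave prior keeps at least half of the expected surplus she creates. The theorem also covers welfare weights and Borell's $\kappa$-concave priors with $\kappa>-1$.

Theorem 2 applies this result to the problem of Myerson and Satterthwaite (1983). Consider a market of bilateral trades with downward-closed feasibility, submodular valuations, and log-concave priors. Incentive compatibility, participation, and budget balance together cost at most a share $1-2/e$ of the gains from trade. The one-dimensional example with ratio $2/e$ (Leininger, Linhart, and Radner 1989; Blumrosen and Mizrahi 2016) is therefore the worst case in the entire class.

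The closest results on gains from trade are recent. For arbitrary priors the sharp guarantee is $1/2$. This was proved for bilateral trade by Liu, Qin, Ren, and Wang (2026), for one-dimensional matching markets by Bei, Li, Wu, and Zhou (2026), and for multi-dimensional two-sided markets by Bergemann, Cai, Wang, Wu, and Xu (2026). With bounded one-dimensional types and monotone hazard rates for buyers only, it is approximately $0.7249$ (Liu, Qin, and Wang 2026). These results assume less about priors than we do, and they neither imply ours nor follow from it.

Like KM, we perturb a feasibility constraint and study the value of a linear program. They bound the slope of the value function. We show that, when the supply of every product is scaled by a common factor, the slope is itself concave in the logarithm of that factor. Below we describe the environment, define the priors, set up the perturbed program, prove the two theorems, and close with comments.

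First, we describe the environment. There is a finite set $I$ of agents and a compact metric space $O$ of outcomes. Agent $i$ privately observes her type $x_i\in\mathbb R^{N_i}$, whose distribution $F_i$ has a finite mean. Types are independent across agents, but the coordinates of a type may be correlated. If the outcome is $o$ and agent $i$ pays $t$, her utility is $x_i\cdot q_i(o)-t$. The designer bears the cost $c(o)$. The functions $q_i:O\to\mathbb R^{N_i}$ and $c:O\to\mathbb R$ are continuous, and there is a null outcome at which all of them vanish.

The problem in KM has one agent, $O=\{0,1\}^N$, $q(o)=o$, and $c=0$. A general cost on a compact set of products gives the screening problem of Rochet and Choné (1998). Indexing the coordinates of $x_i$ by bundles gives combinatorial auctions, complementarities included. Negative entries in $q_i$ describe sellers.

A mechanism assigns measurably a lottery over $O$ to each profile of reports, and an integrable expected payment $t_i(x_i)$ to each report of each agent. Let $Q_i(x_i)$ be the expectation of $q_i(o)$ when $i$ reports $x_i$ and the others are truthful. We require of every mechanism Bayesian incentive compatibility and interim individual rationality:

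$$
u_i(x_i):=x_i\cdot Q_i(x_i)-t_i(x_i)\ \ge\ \max\{0,\ x_i\cdot Q_i(y_i)-t_i(y_i)\} \tag{1}
$$

for all $x_i,y_i$ in a set of probability one. Agent $i$'s rent is $U_i=E\,u_i(x_i)$. The designer's profit is $\Pi=\sum_i E\,t_i(x_i)-E\,c(o)$. Given welfare weights $\tau\in[0,1]^I$, the value of the design problem is

$$
V(\tau)=\sup\Big\{\Pi+\sum_{i\in I}\tau_iU_i\Big\},
$$

where the supremum is over mechanisms. Profit maximization is the case $\tau=\mathbf 0$.

For $T\subseteq I$, the economy $T$ has agents $T$ and outcomes $O_T=\{o\in O: q_i(o)=0\text{ for all }i\notin T\}$. Its value is $V_T(\tau)$, which depends only on the weights of agents in $T$. Its first-best surplus is $W_T=E\,w_T(x)$, where

$$
w_T(x)=\max_{o\in O_T}\Big\{\sum_{i\in T}x_i\cdot q_i(o)-c(o)\Big\}.
$$

We write $W$ for $W_I$. Profit and rents add up to expected surplus, so $0\le V_T(\tau)\le W_T$. The Vickrey mechanism selects an efficient outcome and leaves agent $i$ the payoff $w_T-w_{T\setminus i}\ge0$. It satisfies (1), and hence

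$$
V_T(\mathbf 1)=W_T. \tag{2}
$$

Second, we define the priors. Fix $\kappa>-1$. For $r\in(0,1]$ and $a\in[0,1]$ let

$$
z(r)=\frac{1-r^\kappa}{\kappa},\qquad \sigma(a)=\big(1+\kappa(1-a)\big)^{-1/\kappa}.
$$

When $\kappa=0$, set $z(r)=-\log r$ and $\sigma(a)=e^{a-1}$. The function $z$ decreases strictly to $z(1)=0$, and $\sigma$ increases strictly to $\sigma(1)=1$. Direct computation gives

$$
z(rd)=z(d)+d^\kappa z(r),\qquad \frac1s\int_0^s z(r)\,dr=z(s)+\frac{s^\kappa}{1+\kappa},\qquad \frac{\sigma'(a)}{\sigma(a)}=\frac1{1+\kappa(1-a)}. \tag{3}
$$

We call a prior $F$ on $\mathbb R^N$ *$\kappa$-concave* if it has a density and

$$
z\big(F((1-\lambda)A+\lambda B)\big)\le(1-\lambda)\,z(F(A))+\lambda\, z(F(B)) \tag{4}
$$

for all $\lambda\in[0,1]$ and all convex sets $A,B$ of positive probability. It is understood that the probability on the left is positive. Applying this to small balls shows that the support of $F$ is convex.

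We use the following sufficient conditions, due to Prékopa (1971) and Borell (1975). A density $f$ that is positive on a convex set in $\mathbb R^N$ and zero elsewhere defines a $\kappa$-concave prior if, on that set,

- $\kappa=0$ and $\log f$ is concave;
- $0<\kappa<1/N$ and $f^{\kappa/(1-N\kappa)}$ is concave;
- $\kappa=1/N$ and $f$ is constant; or
- $\kappa<0$ and $f^{\kappa/(1-N\kappa)}$ is convex.

The log-concave case $\kappa=0$ includes normal distributions with any non-singular covariance, products of exponential or logistic distributions, and their truncations to convex sets. A multivariate Student distribution with $d>1$ degrees of freedom has $\kappa=-1/d$.

Third, we set up the perturbed program. Fix one agent's prior $F$ on $\mathbb R^N$ and a compactly supported probability measure $\nu$ on $\mathbb R^N$. We think of $\nu$ as a stock of products. For $r\in[0,1]$, the measure $\nu_r=r\nu+(1-r)\delta_0$ scales the stock by $r$ and fills the remainder with the null product. The value of assigning this stock efficiently is

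$$
S(r)=\sup\big\{E[x\cdot q]\ :\ x\sim F,\ q\sim\nu_r\big\}, \tag{5}
$$

where the supremum is over joint distributions. This is an assignment program in the sense of Gretsky, Ostroy, and Zame (1992), and its dual variables are market-clearing prices.

Mixing joint distributions shows that $S$ is concave. Also $S(r)\to S(0)=0$ as $r\to0$, because $x$ is integrable while $q$ is bounded and is non-zero with probability at most $r$.

Fourth, we state and prove the bound on rents. Fix an agent $i$ and the weights $\tau_{-i}$ of the other agents. When $i$ has weight $a$, her marginal contribution is

$$
\Delta(a)=V(a,\tau_{-i})-V_{I\setminus i}(\tau_{-i}).
$$

**Theorem 1.** *Suppose $F_i$ is $\kappa$-concave with $\kappa>-1$. No shape restriction is placed on the other priors.*

*(i) The ratio $\Delta(a)/\sigma(a)$ is non-increasing on $[0,1]$.*

*(ii) If $a<1$, every mechanism that attains $V(a,\tau_{-i})$ satisfies*

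$$
U_i\le\frac{\Delta(a)}{1+\kappa(1-a)}.
$$

*In particular, if $F_i$ has a log-concave density, then $U_i\le V(\mathbf 0)-V_{I\setminus i}(\mathbf 0)$ in every profit-maximizing mechanism.*

The proof rests on a property of program (5), which we establish afterwards. It says that a stock of products, sold in fixed proportions, behaves as a single good whose inverse demand $P$ inherits the concavity of the prior.

**Lemma.** *Let $F$ be $\kappa$-concave with a finite mean. Then $S$ is differentiable on $(0,1)$, and $P(r)=S'(r)$ is a concave function of $z(r)$. For each $r\in(0,1)$ there is a convex, Lipschitz function $v_r:\mathbb R^N\to\mathbb R_+$ such that, for $x\sim F$,*

$$
\nabla v_r(x)\sim\nu_r,\qquad E[x\cdot\nabla v_r(x)]=S(r),\qquad E[x\cdot\nabla v_r(x)-v_r(x)]=rP(r). \tag{6}
$$

*Proof of Theorem 1.* Fix $0\le a<b\le1$ and let $s=\sigma(a)/\sigma(b)\in(0,1)$. Take any mechanism $M$ for $I$ and any mechanism $M'$ for $I\setminus i$. Dropping the subscript $i$, let $F$ be agent $i$'s prior and let $Q,t,u$ be her interim allocation, payment, and utility in $M$. Put $R=E\,t(x)$ and $U=E\,u(x)$. We apply the lemma with $\nu$ equal to the distribution of $Q(x)$.

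We begin by comparing $P$ with $R$ and $U$. Introduce an extra report $\emptyset$ with $Q(\emptyset)=0$ and $t(\emptyset)=0$, and let $G_r=rF+(1-r)\delta_\emptyset$. If $y\sim G_r$, then $Q(y)\sim\nu_r$. Let $G_r(\cdot\mid q)$ be a regular conditional distribution of $y$ given $Q(y)=q$.

Given any pair $(x,q)$ feasible in (5), draw $y$ from $G_r(\cdot\mid q)$. Then $y\sim G_r$ and $Q(y)=q$ almost surely, so (1) gives $x\cdot q\le u(x)+t(y)$. Therefore

$$
S(r)\le U+rR. \tag{7}
$$

The pair $(x,Q(x))$ is feasible at $r=1$, so $S(1)=U+R$. Concavity of $S$ gives $P(r)\ge(S(1)-S(r))/(1-r)$ and $S(r)\ge rS(1)$. It follows that

$$
P(r)\ge R\ \text{ for all } r\in(0,1),\qquad \int_0^sP=S(s),\qquad \int_0^1P\ge R+U. \tag{8}
$$

Next we claim that

$$
(1-a)P(s)+\frac as\,S(s)\ \ge\ R+bU. \tag{9}
$$

By the lemma there is a function $\ell(r)$, affine in $z(r)$, with $\ell\ge P$ on $(0,1)$ and $\ell(s)=P(s)$. By (8), $\ell(1)\ge R$.

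The definition of $s$ reads $s^\kappa(1+\kappa(1-a))=1+\kappa(1-b)$ if $\kappa\ne0$, and $s=e^{a-b}$ if $\kappa=0$. In both cases

$$
z(s)+\frac{a\,s^\kappa}{1+\kappa}=\frac b{1+\kappa}.
$$

By (3), this is the identity

$$
(1-a)\,\ell(s)+\frac as\int_0^s\ell=(1-b)\,\ell(1)+b\int_0^1\ell \tag{10}
$$

with $z$ in place of $\ell$. The identity also holds for constants, so it holds for $\ell$.

Moreover $a/s\le b$. Indeed, $\theta/\sigma(\theta)$ is non-decreasing on $[0,1]$ by (3), because $1+\kappa(1-\theta)-\theta=(1+\kappa)(1-\theta)\ge0$. Since $\ell-P\ge0$,

$$
\begin{aligned}
(1-a)P(s)+\frac as\int_0^sP
&=(1-b)\,\ell(1)+b\int_0^1\ell-\frac as\int_0^s(\ell-P)\\
&\ge(1-b)\,\ell(1)+b\int_0^1P\\
&\ge(1-b)R+b(R+U),
\end{aligned}
$$

where the equality uses (10) and the last line uses (8). This proves (9).

We now build a new mechanism. If agent $i$ reports $x$, she pays $x\cdot\nabla v_s(x)-v_s(x)$ and nothing else. The designer draws $y$ from $G_s(\cdot\mid\nabla v_s(x))$. If $y\ne\emptyset$, the outcome and the other agents' payments are determined by $M$, with $y$ entered as $i$'s report. If $y=\emptyset$, they are determined by $M'$.

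For almost every $x$, agent $i$'s interim allocation is $\nabla v_s(x)$. Thus (1) holds for her, because $v_s$ is convex and non-negative. By (6), her expected payment is $sP(s)$ and her rent is $S(s)-sP(s)$.

When she is truthful, $\nabla v_s(x)\sim\nu_s$, so $y$ has distribution $G_s$ and is independent of the other types. Every other agent therefore faces $M$ with probability $s$ and $M'$ with probability $1-s$. Hence (1) holds for them as well.

Let $B=\sum_{j\ne i}(E\,t_j+\tau_jU_j)-E\,c$ in $M$, and let $B'$ be the same quantity in $M'$. Evaluating the new mechanism at weights $(a,\tau_{-i})$ and using (9),

$$
\begin{aligned}
V(a,\tau_{-i})&\ge(1-a)\,sP(s)+aS(s)+sB+(1-s)B'\\
&\ge s\,(R+bU+B)+(1-s)B'.
\end{aligned}
$$

Taking suprema over $M$ and $M'$ yields

$$
V(a,\tau_{-i})\ge s\,V(b,\tau_{-i})+(1-s)\,V_{I\setminus i}(\tau_{-i}). \tag{11}
$$

Equivalently, $\Delta(a)\ge s\Delta(b)$, which is (i).

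For (ii), take a mechanism that attains $V(a,\tau_{-i})$. It remains available when $i$'s weight is $b>a$. Therefore

$$
(b-a)\,U_i\le\Delta(b)-\Delta(a)\le\Delta(a)\,\frac{\sigma(b)-\sigma(a)}{\sigma(a)}.
$$

Divide by $b-a$, let $b\downarrow a$, and use (3). $\square$

*Proof of Lemma.* Suppose first that $\nu$ has finite support. The case $\nu=\delta_0$ is trivial. Otherwise let $q_1,\dots,q_m$ be the distinct non-zero points of the support, with masses $d_1,\dots,d_m>0$. Put $q_0=0$ and $p_0=0$. For prices $p\in\mathbb R^m$ define

$$
v^p(x)=\max_{0\le j\le m}\{x\cdot q_j-p_j\},\qquad A_j(p)=\{x:v^p(x)=x\cdot q_j-p_j\},\qquad D_j(p)=F(A_j(p)).
$$

Ties have probability zero because $F$ has a density. The objective of the dual of (5) is

$$
\Phi_r(p)=E\,v^p(x)+r\sum_{j=1}^md_jp_j.
$$

It is differentiable, with partial derivatives $rd_j-D_j(p)$. Writing $L=\max_j|q_j|$, we have

$$
\Phi_r(p)\ge-L\,E|x|+(1-r)\max_{0\le j\le m}(-p_j)+r\sum_{j=1}^md_j\max\{p_j,0\}.
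$$

So for $r\in(0,1)$ the function $\Phi_r$ is coercive. A minimizer $p(r)$ exists and clears the market: $D_j(p(r))=rd_j$ for $j\ge1$, and $D_0(p(r))\ge1-r$. Set

$$
v_r=v^{p(r)},\qquad P(r)=\sum_{j=1}^md_jp_j(r).
$$

Since $x\cdot q_j\le v_r(x)+p_j(r)$ for all $j$, we have $S(r')\le\Phi_{r'}(p(r))$ for every $r'\in[0,1]$. At $r'=r$ the assignment $q=\nabla v_r(x)$ is feasible and gives equality. This proves (6) and shows that $P(r)$ is a supergradient of $S$ at $r$.

We next show that higher demands require lower prices:

$$
\text{if }D_j(p)\ge rd_j\text{ for all }j\ge1,\text{ then }p\le p(r). \tag{12}
$$

Suppose instead that $\eta=\max_j\{p_j-p_j(r)\}>0$, and let $J$ be the set of indices attaining this maximum. Then $0\notin J$, and there is $\varepsilon>0$ with $p_j-p_j(r)\le\eta-\varepsilon$ for all $j\notin J$. Let

$$
h(x)=\max_{j\in J}\{x\cdot q_j-p_j(r)\}-\max_{j\notin J}\{x\cdot q_j-p_j(r)\}.
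$$

Total demand for the products in $J$ equals $F(h>0)$ at $p(r)$ and is at most $F(h\ge\varepsilon)$ at $p$. Both $F(h>0)=r\sum_{j\in J}d_j$ and $F(h<0)\ge1-r$ are positive. As $h$ is continuous and the support of $F$ is convex, the open set $\{0<h<\varepsilon\}$ meets the support and so has positive probability. Total demand for $J$ is thus strictly lower at $p$ than at $p(r)$. This contradiction proves (12).

Now take $r_0,r_1\in(0,1)$ and $\lambda\in[0,1]$. Define $r_\lambda$ and $\bar p$ by

$$
z(r_\lambda)=(1-\lambda)z(r_0)+\lambda z(r_1),\qquad \bar p=(1-\lambda)p(r_0)+\lambda p(r_1).
$$

The inequalities that define $A_j(p)$ are linear in $(x,p)$. Hence these sets are convex, and

$$
A_j(\bar p)\supseteq(1-\lambda)A_j(p(r_0))+\lambda A_j(p(r_1)).
$$

By (4) and the first identity in (3), for $j\ge1$,

$$
z(D_j(\bar p))\le(1-\lambda)z(r_0d_j)+\lambda z(r_1d_j)=z(r_\lambda d_j).
$$

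Thus $D_j(\bar p)\ge r_\lambda d_j$, and (12) gives $\bar p\le p(r_\lambda)$. Multiplying by $d_j$ and summing shows that $P$ is concave in $z$. In particular $P$ is continuous on $(0,1)$. A concave function with a continuous selection of supergradients is differentiable, so $P=S'$.

For general $\nu$, let $\nu^n$ be a finitely supported image of $\nu$ under a map that moves each point by at most $1/n$. Let $S^n$, $P^n$, and $v_r^n$ be the corresponding objects. The measures $\nu_r$ and $\nu^n_r$ can be coupled at distance at most $1/n$. Composing this coupling with a feasible pair in (5), in either direction, gives

$$
|S^n(r)-S(r)|\le E|x|/n\quad\text{for all }r\in[0,1].
$$

The $P^n$ are therefore derivatives of uniformly bounded concave functions, and so are uniformly bounded on compact subsets of $(0,1)$. Being concave in $z$, they have a subsequence that converges locally uniformly. The limit $P$ is concave in $z$, is continuous, and is a supergradient of $S$ at every point. Hence $P=S'$.

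Finally, fix $r$. The functions $v_r^n$ are convex, non-negative, and uniformly Lipschitz. Each vanishes on a set of probability at least $1-r$, and therefore somewhere in a fixed ball of probability greater than $r$. Hence $0\le v_r^n(x)\le C(1+|x|)$ with $C$ independent of $n$. By the Arzelà–Ascoli Theorem, a further subsequence converges locally uniformly to a convex, Lipschitz $v_r\ge0$. The gradients converge wherever all these functions are differentiable (Rockafellar 1970, Theorem 24.5), and thus almost surely. Dominated convergence carries the three statements in (6) to the limit. $\square$

Fifth, we turn to efficiency under a budget constraint. The second-best surplus $W^{SB}$ is the supremum of $\Pi+\sum_iU_i$ over mechanisms with $\Pi\ge0$. Let $T(s)$ be a random subset of $I$ that contains each agent independently with probability $s$, and let $g(s)=E\,W_{T(s)}$.

We say that the environment is a *market with $k$-party trades* if the following hold.

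- There is a finite set of possible trades, each with at most $k$ agents as parties.
- Outcomes are sets of trades, and every subset of an outcome is an outcome.
- The vector $q_i(o)$ depends only on the trades in $o$ to which $i$ is a party, and it is zero if there are none.
- For almost every $x_i$, the valuation $x_i\cdot q_i(\cdot)$ is submodular on the subsets of each outcome. The cost $c$ is additive across trades.

Valuations may have either sign and need not be monotone. The case $k=2$ includes matching markets and double auctions with many goods. It allows buyers with decreasing marginal values, sellers with increasing marginal costs, and agents who buy some goods and sell others.

**Theorem 2.** *Suppose every prior is $\kappa$-concave with $\kappa>-1$. Let $k\ge1$ be a real number such that*

$$
g(s)\ge s^kW\quad\text{for all }s\in[\sigma(0),1]. \tag{13}
$$

*Then*

$$
W^{SB}\ge\frac{\sigma(a^*)^k}{a^*}\,W,\qquad\text{where }a^*=\frac{1+\kappa}{k+\kappa}. \tag{14}
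$$

*Condition (13) holds in every market with $k$-party trades. For log-concave priors the factor in (14) is $ke^{1-k}$, which equals $2/e$ when trades are bilateral.*

*Proof.* Inequality (11) holds in every economy $T$ containing $i$. With $b=1$ it reads

$$
V_T(\tau)\ge\sigma(\tau_i)\,V_T(1,\tau_{-i})+(1-\sigma(\tau_i))\,V_{T\setminus i}(\tau_{-i}),
$$

which is also true, trivially, when $\tau_i=1$. Apply it to each agent in turn and use (2). We obtain, for all $\tau\in[0,1]^I$,

$$
V(\tau)\ \ge\ \sum_{T\subseteq I}W_T\prod_{i\in T}\sigma(\tau_i)\prod_{i\notin T}(1-\sigma(\tau_i)). \tag{15}
$$

In particular, (13) gives $V(a\mathbf 1)\ge g(\sigma(a))\ge\sigma(a)^kW$ for all $a\in[0,1]$.

We may assume $W>0$. Let $K$ be the set of pairs $(\Pi,U)$, with $U=\sum_iU_i$, that mechanisms generate. It is convex because mechanisms can be mixed, and it does not meet the open quadrant $\{\Pi>0,\ U>W^{SB}\}$. By separation there are $\alpha,\beta\ge0$, not both zero, with

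$$
\alpha\Pi+\beta U\le\beta W^{SB}\quad\text{on }K.
$$

A lump-sum subsidy of any size moves money from $\Pi$ to $U$ and preserves (1). This forces $\beta\le\alpha$. With $a=\beta/\alpha\in[0,1]$,

$$
\sigma(a)^kW\le V(a\mathbf 1)\le a\,W^{SB}.
$$

Thus $a>0$ and $W^{SB}\ge W\sigma(a)^k/a$. By (3), the derivative of $\sigma(a)^k/a$ has the sign of $(k+\kappa)a-(1+\kappa)$. Its minimum is therefore at $a^*$, which proves (14).

It remains to verify (13) in a market with $k$-party trades. Fix the types and an efficient outcome $o^*=\{e_1,\dots,e_m\}$, and let $k_j\le k$ be the number of parties to $e_j$. Draw $T(s)$. Keep $e_j$ if all its parties are in $T(s)$ and an independent coin with success probability $s^{k-k_j}$ succeeds. The set $o$ of kept trades belongs to $O_{T(s)}$, and each trade is kept with probability exactly $s^k$.

Total surplus $\psi(\cdot)=\sum_ix_i\cdot q_i(\cdot)-c(\cdot)$ is submodular on the subsets of $o^*$, and $\psi(\emptyset)=0$. Hence

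$$
\psi(o)\ge\sum_{j:\,e_j\in o}\big[\psi(\{e_1,\dots,e_j\})-\psi(\{e_1,\dots,e_{j-1}\})\big].
$$

The right side has expectation $s^k\psi(o^*)$, and the left side is at most $w_{T(s)}(x)$. Averaging over types gives (13). $\square$

Lastly, we discuss sharpness, further consequences, and the origins of the argument.

Theorem 1 is sharp for every $\kappa\in(-1,1]$. Let types be one-dimensional with $1-F(x)=(1-\kappa x)^{1/\kappa}$ for $x\ge0$ and $\kappa x<1$. This is the exponential distribution when $\kappa=0$, and it is $\kappa$-concave by the conditions listed above. The virtual value at weight $a$ is

$$
\varphi(x)=x-(1-a)\frac{1-F(x)}{f(x)}=x-(1-a)(1-\kappa x),
$$

and substitution shows that

$$
\Pr(\varphi(x)>y)=\sigma(a)\,(1-F(y))\quad\text{for all }y\ge0. \tag{16}
$$

With one buyer, one good, and no cost, Myerson's formula gives $\Delta(a)=E\,\varphi^+=\sigma(a)/(1+\kappa)$. The optimal price sells with probability $\sigma(a)$ and leaves the rent $\sigma(a)^{1+\kappa}/(1+\kappa)$. So the ratio in (i) is constant and (ii) holds with equality.

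Theorem 2 is sharp for every $\kappa\in[0,1]$ and every integer $k\ge2$. Let $k$ agents with the prior just described be the parties to a single trade with cost $c\ge 0$, so that $W=E(\sum_ix_i-c)^+$. For mechanisms with $\Pi\ge0$ we have $a(\Pi+U)\le\Pi+aU$. Myerson's formula then gives

$$
aW^{SB}\le E\Big(\sum_{i\le k}\varphi(x_i)-c\Big)^+\le\sigma(a)^kW+k\,E\Big(\sum_{i<k}x_i-c\Big)^+.
$$

The second inequality uses (16) on the event that all virtual values are positive, and $\varphi(x)\le x$ elsewhere. If $\kappa>0$, the last term vanishes at $c=(k-1)/\kappa$, while $W>0$. If $\kappa=0$, it is of order $c^{k-2}e^{-c}$ as $c\to\infty$, while $W$ is of order $c^{k-1}e^{-c}$. Taking $a=a^*$ proves the claim. We do not claim that (14) is sharp when $\kappa<0$.

If trades are bilateral and each type is uniform on a convex body in $\mathbb R^N$, then $\kappa=1/N$ and the factor in (14) is

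$$
2\left(\frac{2N+1}{2N+2}\right)^{2N+1}.
$$

For $N=1$ this is $27/32$, the ratio in the uniform example of Myerson and Satterthwaite.

Theorem 2 also bounds the cost of budget balance by the square of the relative Vickrey deficit. The expected deficit of the Vickrey mechanism in the random economy $T(s)$ is

$$
E\sum_{i\in T(s)}\big(W_{T(s)}-W_{T(s)\setminus i}\big)-g(s)=s\,g'(s)-g(s).
$$

Suppose priors are log-concave and, for some $\delta\ge0$, this deficit is at most $\delta\,g(s)$ for all $s\in[1/e,1]$. Then $g(s)/s^{1+\delta}$ is non-increasing on that interval, so (13) holds with $k=1+\delta$. Therefore

$$
W^{SB}\ge(1+\delta)e^{-\delta}\,W\ge(1-\delta^2/2)\,W.
$$

Consider next a combinatorial auction without costs in which goods may be left unsold. The seller can simulate bidder $i$ and withhold her bundle, so $i$'s marginal contribution to revenue is at most her expected payment in an optimal auction. By Theorem 1, a bidder with a log-concave prior pays, in expectation, at least half the value of what she receives in every optimal auction. If all priors are log-concave, the case $\tau=\mathbf 0$ of (15) also gives revenue of at least $W/e$. Dhangwatnotai, Roughgarden, and Yan (2015) obtained that ratio for one-dimensional types.

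The lemma further limits the exclusion studied by Armstrong (1996).

**Proposition.** *Let there be one buyer, $O=\{0,1\}^N$, $q(o)=o$, and $c=0$. Let the prior be $\kappa$-concave, $\kappa>-1$, with support in $\mathbb R^N_+$. In every revenue-maximizing mechanism $\Pr(Q(x)\ne0)\ge\sigma(0)$, which is $1/e$ for log-concave priors.*

*Proof.* Let $R>0$ be the maximal revenue and let $\beta=\Pr(Q(x)\ne0)$. Then $\beta>0$, and we may assume $\beta<1$. By (1), types with $Q=0$ pay a common amount $t_0\le0$, and $u\ge-t_0$. Optimality forces $t_0=0$, since otherwise all payments could be raised.

Apply the lemma with $\nu$ equal to the distribution of $Q(x)$ conditional on $Q(x)\ne0$. The argument for (7) gives $S(r)\le U+rR/\beta$, with equality at $r=\beta$. Hence $P(\beta)=R/\beta$. Each $v_r$ defines a feasible mechanism, so $P(r)\le R/r$ for all $r$.

As a function of $z$, the concave function $P$ thus touches the differentiable function $R/r$ from below at $r=\beta$. It therefore lies below the tangent there:

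$$
P(r)\le R/\beta+R\,\beta^{-1-\kappa}\big(z(r)-z(\beta)\big).
$$

Since $x\cdot q\ge0$, the value $S$ is non-decreasing and $P\ge0$. Letting $r\to1$ gives $\beta^{-\kappa}z(\beta)\le1$, which is $\beta\ge\sigma(0)$. $\square$

Several ingredients of our argument come from elsewhere. Caplin and Nalebuff (1991) applied the Prékopa–Borell inequality to the demand for each product. Statement (12) is the inverse isotonicity studied by Berry, Gandhi, and Haile (2013). Replacing a report by a draw with a prescribed distribution, so that other agents' incentives are undisturbed, follows Bei and Huang (2011) and Hartline, Kleinberg, and Malekian (2015). Treating an agent as a demand curve goes back to Bulow and Roberts (1989). Alaei, Fu, Haghpanah, and Hartline (2013) extend that idea to multi-dimensional agents by constraining the total probability of service. We instead scale the entire distribution of allocations, and this is what lets the concavity of the prior pass to the curve.

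Our construction uses Bayesian incentive compatibility and independence across agents. We do not know whether the bounds for several agents continue to hold when dominant strategies are required.

**References**

Alaei, Saeed, Hu Fu, Nima Haghpanah, and Jason Hartline (2013): The simple economics of approximately optimal auctions, *Proceedings of FOCS*, pp. 628–637.

Anderson, Simon P. and Régis Renault (2003): Efficiency and surplus bounds in Cournot competition, *Journal of Economic Theory* 113, pp. 253–264.

Armstrong, Mark (1996): Multiproduct nonlinear pricing, *Econometrica* 64, pp. 51–75.

Bei, Xiaohui and Zhiyi Huang (2011): Bayesian incentive compatibility via fractional assignments, *Proceedings of SODA*, pp. 720–733.

Bei, Xiaohui, Bo Li, Wenhao Wu, and Shengwei Zhou (2026): Second-best gains from trade in matching markets, arXiv:2609.18724.

Bergemann, Dirk, Yang Cai, Kangning Wang, Jinzhao Wu, and Renzhe Xu (2026): Second-best trade is half efficient in multidimensional markets, arXiv:2611.14489.

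Berry, Steven, Amit Gandhi, and Philip Haile (2013): Connected substitutes and invertibility of demand, *Econometrica* 81, pp. 2087–2111.

Blumrosen, Liad and Yehonatan Mizrahi (2016): Approximating gains-from-trade in bilateral trading, *Proceedings of WINE*, pp. 400–413.

Borell, Christer (1975): Convex set functions in d-space, *Periodica Mathematica Hungarica* 6, pp. 111–136.

Bulow, Jeremy and John Roberts (1989): The simple economics of optimal auctions, *Journal of Political Economy* 97, pp. 1060–1090.

Caplin, Andrew and Barry Nalebuff (1991): Aggregation and imperfect competition: On the existence of equilibrium, *Econometrica* 59, pp. 25–59.

Daskalakis, Constantinos, Alan Deckelbaum, and Christos Tzamos (2017): Strong duality for a multiple-good monopolist, *Econometrica* 85, pp. 735–767.

Dhangwatnotai, Peerapong, Tim Roughgarden, and Qiqi Yan (2015): Revenue maximization with a single sample, *Games and Economic Behavior* 91, pp. 318–333.

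Gretsky, Neil E., Joseph M. Ostroy, and William R. Zame (1992): The nonatomic assignment model, *Economic Theory* 2, pp. 103–127.

Hartline, Jason, Robert Kleinberg, and Azarakhsh Malekian (2015): Bayesian incentive compatibility via matchings, *Games and Economic Behavior* 92, pp. 401–429.

Kleiner, Andreas and Alejandro Manelli (2019): Strong duality in monopoly pricing, *Econometrica* 87, pp. 1391–1396.

Kolesnikov, Alexander V., Fedor Sandomirskiy, Aleh Tsyvinski, and Alexander P. Zimin (2022): Beckmann's approach to multi-item multi-bidder auctions, arXiv:2203.06837.

Leininger, Wolfgang, Peter B. Linhart, and Roy Radner (1989): Equilibria of the sealed-bid mechanism for bargaining with incomplete information, *Journal of Economic Theory* 48, pp. 63–106.

Liu, Zhengyang, Ying Qin, Zeyu Ren, and Zihe Wang (2026): Second-best bilateral trade is 1/2 efficient, arXiv:2606.03849.

Liu, Zhengyang, Ying Qin, and Zihe Wang (2026): From bilateral trade to matching markets: Sharp gains from trade, arXiv:2609.30702.

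Manelli, Alejandro M. and Daniel R. Vincent (2007): Multidimensional mechanism design: Revenue maximization and the multiple-good monopoly, *Journal of Economic Theory* 137, pp. 153–185.

Myerson, Roger B. (1981): Optimal auction design, *Mathematics of Operations Research* 6, pp. 58–73.

Myerson, Roger B. and Mark A. Satterthwaite (1983): Efficient mechanisms for bilateral trading, *Journal of Economic Theory* 29, pp. 265–281.

Prékopa, András (1971): Logarithmic concave measures with application to stochastic programming, *Acta Scientiarum Mathematicarum* 32, pp. 301–316.

Rochet, Jean-Charles and Philippe Choné (1998): Ironing, sweeping, and multidimensional screening, *Econometrica* 66, pp. 783–826.

Rockafellar, R. Tyrrell (1970): Convex Analysis. Princeton: Princeton University Press.
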